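\documentclass{amsart}

\usepackage{amssymb}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}
\allowdisplaybreaks
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\sync}{sync}
\DeclareMathOperator{\dist}{dist}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\tn}[1]{\left\|#1\right\|_{\mathbb{T}}}

\begin{document}

\title[Ghost Spectra of Hypoelliptic Diffusion Maps]{Ghost Spectra of Hypoelliptic Diffusion Maps: The Critical Fibre Bandwidth on Circle Bundles}
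\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A \emph{Hypoelliptic Diffusion Map} has two bandwidths, $\epsilon$ on the base and $\delta$ on the fibres, and it approximates the horizontal Laplacian when $\delta\ll\epsilon$. We ask how small $\delta$ may be for a given random sample of the base, and we answer this for circle bundles whose curvature is nonzero almost everywhere. If the base graph has about $E$ edges, the critical scale is $\delta=\epsilon^{\tau E}$. At this scale the spectrum of the graph hypoelliptic Laplacian converges almost surely to the union of the horizontal spectrum and a half-line $[\Lambda(\tau),\infty)$ of \emph{ghost eigenvalues}. Here $\Lambda(\tau)$ is the least Dirichlet eigenvalue of a region carrying a fraction $\tau$ of the edges. Thus all eigenvalues have the correct limits exactly when $\tau=0$, and the spectral gap closes exactly when $\tau\geq1$. We determine the exponential order of the number of ghosts. We also show that the Dirichlet spectrum of every smooth region of the base appears at some fibre frequency.
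\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}
\label{sec:intro}

Spectral methods in data analysis rest on the expectation that the lowest eigenvalues of a neighborhood graph describe the space from which its vertices were drawn. For Diffusion Maps~\cite{CL} this expectation is a theorem: once the degrees are large enough, the graph Laplacian converges spectrally to a weighted Laplace--Beltrami operator~\cite{GGHS,CG}. Vector Diffusion Maps~\cite{SW12} add an alignment to each edge, and the resulting graph connection Laplacian also converges spectrally~\cite{SW17,BIKL}.

The \emph{Hypoelliptic Diffusion Map} (HDM) of Gao~\cite{Gao15,Gao21} works on the total space of a fibre bundle. Its random walk jumps to a sampled fibre within distance $\sqrt\epsilon$ by parallel transport, and is then blurred along that fibre over a distance $\sqrt\delta$. For $\delta\ll\epsilon$ its generator approaches the horizontal Laplacian pointwise. Convergence of the eigenvalues was raised as a problem in~\cite[\S6]{Gao15}. In the asymptotic expansion of the generator, $\delta$ only contributes an unwanted vertical term. If the fibres are well resolved, one is therefore tempted to make $\delta$ as small as possible.

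In this paper we ask what happens if one does so. \emph{How little fibre blurring does a given sample of the base tolerate, and what does the spectrum describe once there is too little?} We answer both questions for circle bundles with almost everywhere nonzero curvature, over a base of any dimension $d\geq2$. The main example of~\cite{Gao15}, namely $UTS^2=\mathrm{SO}(3)$, is of this kind. Write $\delta=\epsilon^{\tau E}$, where $E$ is the asymptotic number of edges of the base graph. We prove that the $j$-th eigenvalue of the rescaled graph hypoelliptic Laplacian tends to
\begin{equation*}
\min\left\{j\text{-th eigenvalue of the horizontal Laplacian},\ \Lambda(\tau)\right\},
\end{equation*}
where $\Lambda$ is a \emph{Faber--Krahn profile} of the base manifold. The second term does not depend on the bundle, on the connection, or on the shape of the kernel. The only requirement on the base sample is that the degrees grow faster than the logarithm of the sample size.

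On a circle bundle, HDM splits into graph connection Laplacians indexed by a frequency $k\in\mathbb{Z}$. These are the matrices used in the multi-frequency methods of Fan, Gao and Zhao~\cite{FZ,FGZ}. The closest convergence results are those of Singer and Wu~\cite{SW17}, which concern a fixed frequency, and of Burago, Ivanov, Kurylev and Lu~\cite{BIKL}, whose error bounds depend on the curvature of the bundle and hence deteriorate with $k$. Our question requires control of all frequencies up to $\epsilon^{-\tau E/2}$ at once, long after the graph operator has stopped approximating its continuous counterpart. Lebeau and Michel~\cite{LM} analyzed the spectra of hypoelliptic random walks with continuously distributed steps. No blurring is needed in their setting; the phenomenon studied here comes from having only finitely many fibres.

The balance between volume and Dirichlet eigenvalue that produces $\Lambda$ is familiar from the work of Donsker and Varadhan~\cite{DV} and from Lifshitz tails, including those for random magnetic fields~\cite{Nak}. In those models the disorder is independent or weakly dependent by assumption. Here the connection is fixed and smooth, and all $E$ edge phases are functions of far fewer sample points. Our main technical result says that their integer multiples nevertheless return to a synchronized state at the same exponential rate as independent phases would. This is a statement of Diophantine approximation for dependent quantities, in the spirit of~\cite{KM}, but in a dimension that tends to infinity. Our proof of it is elementary.

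Section~\ref{sec:motivation} explains the critical scale informally. Section~\ref{sec:formulation} contains the definitions and Section~\ref{sec:results} the theorems, which Section~\ref{sec:example} makes explicit on $\mathrm{SO}(3)$. Section~\ref{sec:discussion} lists what remains open. Appendix~\ref{app:geometry} collects the facts we need about the continuous objects, and Appendix~\ref{app:proofs} contains the proofs.

\section{Motivating the Critical Bandwidth}
\label{sec:motivation}

This section is informal, and the proofs do not rely on it.

A horizontal diffusion has no vertical component, yet it mixes the fibres because loops in the base have holonomy. In terms of frequencies, the $k$-th Fourier mode along the fibres feels $k$ times the curvature, and its ground state energy tends to infinity with $|k|$. This is why the horizontal Laplacian has discrete spectrum.

A finite graph cannot reproduce this behavior for all $k$. After a base point is chosen on each sampled fibre, parallel transport along an edge is a rotation by an angle $2\pi\theta_{ij}$. By Dirichlet's approximation theorem, there are arbitrarily large $k$ for which every $k\theta_{ij}$ is nearly an integer. At such a frequency the graph sees a trivial connection. Hence the walk with $\delta=0$ has no spectral gap, however large the sample. Blurring repairs this by damping all frequencies beyond roughly $\delta^{-1/2}$.

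To produce a spurious eigenvalue of bounded size, it is not necessary to trivialize the whole graph. It suffices to do so, with precision about $\sqrt\epsilon$, on the edges inside a region $\Omega$. A Dirichlet eigenfunction of $\Omega$ then serves as a test function. If $\Omega$ contains $sE$ edges, the pigeonhole principle supplies such a frequency below about $\epsilon^{-sE/2}$. It survives the blurring if $s<\tau$, and optimizing over $\Omega$ leads to $\Lambda(\tau)$.

The difficulty is to show that nothing happens earlier. A bounded-differences inequality for $N$ independent points has failure probability at best $e^{-CN}$. That allows a union bound over $e^{CN}$ frequencies, whereas $E\gg N$. We overcome this by showing that, once $k$ is large enough, the position of a \emph{single} vertex randomizes the phases of \emph{all} its edges jointly.

\section{The Formulation}
\label{sec:formulation}

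\subsection{Basic Setup}

We work with the following data.
\begin{enumerate}
\item The \emph{base} $M$ is a closed connected smooth Riemannian manifold of dimension $d\geq2$, with geodesic distance $d_M$.
\item The \emph{circle bundle} $S=\coprod_xS_x$ consists of the unit vectors in a Hermitian line bundle $\cL\to M$. This line bundle has a smooth unitary connection $\nabla$ with curvature $\ii F$, where $F$ is a real $2$-form. For nearby points, $P_{y,x}$ denotes parallel transport from $x$ to $y$ along the shortest geodesic, in $\cL$ or in any power $\cL^k$. For an oriented surface and $\cL=TM$, we have $S=UTM$, and $|F|$ is the absolute value of the Gauss curvature.
\item The \emph{base sample} $\xi_1,\dots,\xi_N$ is the beginning of an i.i.d.\ sequence with smooth density $p>0$. We write $P_{ji}=P_{\xi_j,\xi_i}$.
\item The \emph{kernel} is a product $K(a,b)=K_1(a)K_2(b)$ of Lipschitz functions on $[0,\infty)$ that are positive on $[0,1)$ and zero elsewhere. The \emph{bandwidths} $\epsilon,\delta>0$ are deterministic functions of $N$. The \emph{normalization parameter} $\alpha\in[0,1]$ is fixed.
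\end{enumerate}
An \emph{edge} is an unordered pair $i\neq j$ with $d_M(\xi_i,\xi_j)<\sqrt\epsilon$. With $\omega_d$ the volume of the unit ball in $\mathbb{R}^d$, put
\begin{equation}
\label{eq:E}
E:=\frac{\omega_d}{2}N^2\epsilon^{d/2}\int_Mp^2,\qquad
\ell:=\frac E2\log\frac1\epsilon,\qquad
d\nu:=\frac{p^2\,d\vol}{\int_Mp^2}.
\end{equation}
The number of edges is asymptotic to $E$, and the probability measure $\nu$ describes where they lie. All limits are taken as $N\to\infty$.

\begin{assumption}
\label{as:base}
The set $\{F=0\}$ has volume zero, $\epsilon\to0$, and $N\epsilon^{d/2}/\log N\to\infty$.
\end{assumption}

\begin{assumption}
\label{as:fibre}
We have $\delta/\epsilon\to0$ and $\dfrac{\log\delta}{E\log\epsilon}\to\tau\in[0,\infty]$.
\end{assumption}

For finite $\tau$, the last condition says that $\delta^{-1/2}=e^{(\tau+o(1))\ell}$.

\subsection{Graph Hypoelliptic Laplacians and Their Frequencies}

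We first give each sampled fibre all of its points. This is the inner limit in the two-step sampling of~\cite{Gao15}; finitely sampled fibres are treated in Section~\ref{sec:finite}. Let $w_{ij}=K_1(d_M^2(\xi_i,\xi_j)/\epsilon)$ for $i\neq j$ and $w_{ii}=0$, and put
\begin{equation*}
q_i=\sum_jw_{ij},\qquad w^{(\alpha)}_{ij}=\frac{w_{ij}}{(q_iq_j)^\alpha},\qquad D_i=\sum_jw^{(\alpha)}_{ij}.
\end{equation*}
Let $\kappa$ be the probability density on $\mathbb{R}$ proportional to $K_2(t^2)$. The \emph{hypoelliptic diffusion operator} on $L^2(\coprod_iS_{\xi_i})$ is
\begin{equation*}
Hf(\xi_i,v)=\frac1{D_i}\sum_jw^{(\alpha)}_{ij}\int_{\mathbb{R}}f\big(\xi_j,e^{\ii\sqrt\delta\,t}P_{ji}v\big)\kappa(t)\,dt.
\end{equation*}
The rescaled \emph{graph hypoelliptic Laplacian} is $L^H:=\beta\epsilon^{-1}(I-H)$, where
\begin{equation*}
\beta=\frac{2m_0}{m_2},\qquad m_0=\int_{\mathbb{R}^d}K_1(|z|^2)\,dz,\qquad m_2=\int_{\mathbb{R}^d}K_1(|z|^2)z_1^2\,dz.
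\end{equation*}
It is self-adjoint when the $i$-th fibre is given the weight $D_i$. For any operator considered here, $\lambda_0\leq\lambda_1\leq\cdots$ denote its min-max eigenvalues.

A function has \emph{frequency} $k\in\mathbb{Z}$ if $f(x,e^{\ii t}v)=e^{-\ii kt}f(x,v)$. We identify it with the section $f(x,v)v^{\otimes k}$ of $\cL^k$. On functions of frequency $k$,
\begin{equation}
\label{eq:blocks}
L^H=\frac\beta\epsilon(1-c_k)+c_kL_k,\qquad c_k:=\int\cos(k\sqrt\delta\,t)\kappa(t)\,dt,
\end{equation}
where $L_k$ is the $N\times N$ \emph{graph connection Laplacian}
\begin{equation*}
(L_ku)_i=\frac{\beta}{\epsilon D_i}\sum_jw^{(\alpha)}_{ij}(u_i-P_{ij}u_j),\qquad u_i\in\cL^k_{\xi_i}.
\end{equation*}

Let $\rho=p^{2-2\alpha}$. Let $A_k$ be the operator on sections of $\cL^k$ with Rayleigh quotient
\begin{equation*}
\cR(\psi)=\int_M|\nabla\psi|^2\rho\Big/\int_M|\psi|^2\rho.
\end{equation*}
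The direct sum $A=\bigoplus_kA_k$ is the weighted \emph{horizontal Laplacian} on $S$. For $\alpha=1$ it is $-\Delta^H_S$ in the notation of~\cite{Gao15}. It has discrete spectrum by Lemma~\ref{lem:landau}. A \emph{region} is a nonempty open set $\Omega\subset M$ with smooth, possibly empty, boundary. We write $A_\Omega$ for the scalar operator $A_0$ on $\Omega$ with Dirichlet boundary conditions.

\subsection{The Faber--Krahn Profile and Synchronizable Edges}

\begin{definition}
The \emph{Faber--Krahn profile} is
\begin{equation}
\label{eq:profile}
\Lambda(s):=\inf\left\{\cR(f):0\neq f\in H^1(M),\ \nu\{f\neq0\}\leq s\right\},\qquad s\in[0,\infty].
\end{equation}
\end{definition}

Thus $\Lambda(0)=\infty$, and $\Lambda(s)=0$ for $s\geq1$. By Lemma~\ref{lem:profile}, $\Lambda$ is a decreasing homeomorphism from $(0,1]$ onto $[0,\infty)$. We denote its inverse by $V$.

\begin{definition}
Let $\sigma=\sqrt\epsilon\log(1/\sqrt\epsilon)$. Unit vectors $z_i\in\cL^k_{\xi_i}$ \emph{synchronize} the edge $ij$ if $|z_j-P_{ji}z_i|\leq\sigma$. We set
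\begin{equation*}
\sync(k):=\frac1E\max_{z_1,\dots,z_N}\#\{\text{edges synchronized by }z\}.
\end{equation*}
\end{definition}

Note that $\sync(-k)=\sync(k)$.

\section{HDM at the Critical Bandwidth}
\label{sec:results}

\subsection{The Limiting Spectrum}

\begin{theorem}[The Ghost Spectrum]
\label{thm:main}
Under Assumptions~{\rm\ref{as:base}} and~{\rm\ref{as:fibre}}, the following hold almost surely.
\begin{enumerate}[(i)]
\item For every $j\geq0$,
\begin{equation*}
\lambda_j(L^H)\longrightarrow\min\{\lambda_j(A),\Lambda(\tau)\}.
\end{equation*}
\item The spectrum of $L^H$ converges to
\begin{equation*}
\Sigma_\tau:=\spec A\cup[\Lambda(\tau),\infty),
\end{equation*}
in the sense that $\dist(\lambda,\spec L^H)\to\dist(\lambda,\Sigma_\tau)$ for every real $\lambda$.
\item If $\tau<\infty$, then for every $\lambda>0$,
\begin{equation*}
\frac1\ell\log\#\{j:\lambda_j(L^H)\leq\lambda\}\longrightarrow\max\{\tau-V(\lambda),0\}.
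\end{equation*}
\end{enumerate}
\end{theorem}

Since $\lambda_j(A)\to\infty$ and $\lambda_1(A)>0$, part (i) locates two thresholds.

\begin{corollary}
Under the same assumptions, almost surely:
\begin{enumerate}[(i)]
\item $\lambda_j(L^H)\to\lambda_j(A)$ for all $j$ if and only if
\begin{equation*}
\log(1/\delta)=o\big(N^2\epsilon^{d/2}\log(1/\epsilon)\big);
\end{equation*}
\item the spectral gap $\lambda_1(L^H)$ tends to zero if and only if $\tau\geq1$.
\end{enumerate}
\end{corollary}

\begin{remark}
The choice $\alpha=1$ removes the sampling density from $A$. It does not remove it from $\Lambda$, because $\nu$ counts edges regardless of their weights.
\end{remark}

\subsection{Individual Frequencies}

The next two theorems do not involve $\delta$. The first shows that a single random graph with a single connection contains the Dirichlet spectra of all regions of $M$.

\begin{theorem}[Every Dirichlet Spectrum Occurs]
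\label{thm:drums}
Under Assumption~{\rm\ref{as:base}}, the following holds almost surely. For every region $\Omega$ there are positive integers $k_N$ such that $\ell^{-1}\log k_N\to\nu(\Omega)$ and
\begin{equation*}
\lambda_j(L_{k_N})\longrightarrow\lambda_j(A_\Omega)\qquad\text{for every }j\geq0.
\end{equation*}
\end{theorem}

Both Theorem~\ref{thm:main} and Theorem~\ref{thm:drums} rest on the following counting result.

\begin{theorem}[Recurrence of Edge Phases]
\label{thm:sync}
Under Assumption~{\rm\ref{as:base}}, the following holds almost surely for all $s,t>0$. Let
\begin{equation*}
Z(s,t):=\#\{k\in\mathbb{Z}:\epsilon^{-3/4}\leq k\leq e^{t\ell},\ \sync(k)\geq s\}.
\end{equation*}
Then $Z(s,t)\leq e^{(t-s+o(1))\ell}$. In particular, if $t<s$ then $Z(s,t)=0$ for large $N$. If $s<\min\{t,1\}$, then $Z(s,t)=e^{(t-s+o(1))\ell}$.
\end{theorem}

\subsection{Finite Sampling on the Fibres}
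\label{sec:finite}

Now draw $N_F$ independent uniform points $x_{i,1},\dots,x_{i,N_F}$ on each $S_{\xi_i}$. Join $x_{i,a}$ to $x_{j,b}$ with weight
\begin{equation*}
w_{ij}\,K_2\big(d^2_{S_{\xi_j}}(P_{ji}x_{i,a},x_{j,b})/\delta\big).
\end{equation*}
Let $\hat L^H$ be $\beta/\epsilon$ times the $\alpha$-normalized random-walk Laplacian of this graph, as in~\cite[\S3.2]{Gao15}.

\begin{proposition}
\label{prop:finite}
If $N_F\,\epsilon^2\delta/\log N\to\infty$, then Theorem~{\rm\ref{thm:main}} holds with $\hat L^H$ in place of $L^H$.
\end{proposition}

The three theorems and the proposition are proved in Appendix~\ref{app:proofs}.

\section{The Example of $\mathrm{SO}(3)$}
\label{sec:example}

Let $M$ be the unit sphere $S^2$, sampled uniformly, and let $S=UTS^2=\mathrm{SO}(3)$. Then $E=N^2\epsilon/8$. The operator $A_k$ has the eigenvalues $l(l+1)-k^2$ for integers $l\geq|k|$, with multiplicity $2l+1$. So the spectrum of $A$ begins with $0,1,2$, with the multiplicities $1,6,13$ that were observed numerically in~\cite[\S5]{Gao15}.

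Among regions of the sphere with given area, a cap has the least Dirichlet eigenvalue~\cite{FH}. Hence, for $0<\tau<1$, we have $\Lambda(\tau)=\gamma(\gamma+1)$, where $\gamma$ is the least positive degree for which the Legendre function $\mathsf{P}_\gamma$ vanishes at $1-2\tau$. For example,
\begin{equation*}
\Lambda\Big(\frac12-\frac1{2\sqrt3}\Big)=6,\qquad\Lambda\Big(\frac12\Big)=2,\qquad\Lambda(1)=0.
\end{equation*}
The three clusters of sizes $1,6,13$ therefore stay separated from the rest of the spectrum exactly when $\tau<1/2$. At $\delta=\epsilon^{N^2\epsilon/16}$ the limiting spectrum is $\{0,1\}\cup[2,\infty)$, and the edge of the half-line is the ground state energy of a hemisphere. At $\delta=\epsilon^{N^2\epsilon/8}$ the limiting spectrum is all of $[0,\infty)$.

\section{Discussion and Future Work}
\label{sec:discussion}

On a curved circle bundle, fibre blurring cannot be dispensed with, but very little of it is needed. For well resolved fibres, the safe range of $\delta$ extends far below every power of $1/N$. The critical bandwidth is too small to be met in a realistic computation. Its role is to mark where the sampled walk stops behaving like a hypoelliptic diffusion and starts behaving like a finite set of rotations. We have not settled the following questions.

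\begin{enumerate}[1)]
\item \emph{Non-Abelian Holonomy.} Our results cover unit tangent bundles only for surfaces. In higher dimensions the holonomy is typically non-abelian, and Dirichlet's theorem does not apply. Finite sets of rotations of $S^2$ can have a spectral gap~\cite{BG}, so there may be no ghosts at all.
\item \emph{Diffusion Distances.} For $0<\tau<\infty$, Theorem~\ref{thm:main}(iii) gives exponentially many eigenvalues in a bounded interval. Even for $\tau=0$, ghosts with large eigenvalues might be numerous enough to affect an untruncated diffusion distance. We do not know the threshold for this effect.
\item \emph{Sparse Fibres and Estimated Transports.} We made no attempt to optimize the condition on $N_F$ in Proposition~\ref{prop:finite}. It would also be interesting to prove Theorem~\ref{thm:sync} for transports estimated by local PCA.
\end{enumerate}

\appendix

\section{Curvature and the Faber--Krahn Profile}
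\label{app:geometry}

The first lemma is a form of the classical lower bound for magnetic Laplacians; compare~\cite{Mon}.

\begin{lemma}
\label{lem:landau}
There is a constant $C$ such that, for every $k$ and every $H^1$ section $\psi$ of $\cL^k$,
\begin{equation}
\label{eq:landau}
|k|\int_M|F|^2|\psi|^2\leq C\int_M\big(|\nabla\psi|^2+|\psi|^2\big).
\end{equation}
If $F\neq0$ almost everywhere, then $A$ has discrete spectrum and $\lambda_1(A)>0$.
\end{lemma}

\begin{proof}
We may assume that $\psi$ is smooth. Pair the identity $d^\nabla\nabla\psi=\ii kF\otimes\psi$ with $F\otimes\psi$ and integrate by parts. Since $|(d^\nabla)^*(F\otimes\psi)|\leq C(|\nabla\psi|+|\psi|)$ with $C$ independent of $k$, we obtain \eqref{eq:landau}.

Suppose that $\lambda_0(A_k)$ stays bounded along a sequence $|k|\to\infty$. The moduli of the normalized ground states are then bounded in $H^1$, because $|\nabla|\psi||\leq|\nabla\psi|$. A subsequence converges in $L^2$ to some $f\neq0$, and \eqref{eq:landau} gives $|F|f=0$, a contradiction. Hence $\lambda_0(A_k)\to\infty$ and $A$ has discrete spectrum. For $k\neq0$ the bundle $\cL^k$ is not flat, so it has no nonzero parallel section. The kernel of $A$ therefore consists of the constants.
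\end{proof}

\begin{lemma}
\label{lem:profile}
The function $\Lambda$ is a decreasing homeomorphism from $(0,1]$ onto $[0,\infty)$. Moreover, for $0<s\leq1$,
\begin{equation}
\label{eq:regions}
\Lambda(s)=\inf\{\lambda_0(A_\Omega):\Omega\text{ a region with }\nu(\Omega)<s\}.
\end{equation}
\end{lemma}

\begin{proof}
A normalized sequence with bounded Rayleigh quotients has a subsequence converging weakly in $H^1$, strongly in $L^2$, and almost everywhere. Both $\cR(f)$ and $\nu\{f\neq0\}$ are lower semicontinuous along it. So the infimum in \eqref{eq:profile} is attained for $s>0$, the nonincreasing function $\Lambda$ is right-continuous, and $\Lambda(0+)=\infty$.

In \eqref{eq:regions} the inequality $\leq$ is clear. For $s=1$, the reverse inequality follows by removing a small ball, since points have zero capacity when $d\geq2$. For $s<1$, let $f\geq0$ be a minimizer and let $r>0$. The set $\{0<f<r\}$ has positive measure, since otherwise $\min\{f,r\}$ would be a nonconstant function with zero gradient. Thus $\nu\{f\geq r\}<s$. If $g$ is smooth and close enough to $f$ in $H^1$, the compact set $\{g\geq2r\}$ has measure less than $s$. It therefore lies in a region $\Omega$ with $\nu(\Omega)<s$, and
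\begin{equation*}
\lambda_0(A_\Omega)\leq\int|\nabla g|^2\rho\Big/\int(g-2r)_+^2\,\rho.
\end{equation*}
Letting $g\to f$ and then $r\to0$ proves \eqref{eq:regions}. This formula implies left-continuity.

Finally, suppose that $\Lambda(s)=\Lambda(s')$ with $0<s<s'\leq1$. A minimizer $f\geq0$ for $s$ is then also a minimizer for $s'$, and may be perturbed freely in any ball of measure at most $s'-s$. By a partition of unity, $A_0f=\Lambda(s)f$ weakly on $M$. Testing against $1$ gives $\Lambda(s)=0$. So $f$ is constant, which contradicts $s<1$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:main}, \ref{thm:drums}, \ref{thm:sync}, and Proposition~\ref{prop:finite}}
\label{app:proofs}

Assumption~\ref{as:base} is in force throughout. We write
\begin{equation*}
h=\sqrt\epsilon,\qquad n=Nh^d,\qquad\ee(t)=e^{2\pi\ii t},\qquad\tn{t}=\dist(t,\mathbb{Z}).
\end{equation*}
Then $E\asymp Nn$, $\ell=E\log(1/h)$ and $\sigma=h\log(1/h)$. We shall often use
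\begin{equation}
\label{eq:scales}
\log N=o(n),\qquad N=o(E),\qquad E=o(\ell),\qquad n\log(1/h)=o(hN),
\end{equation}
where the last relation holds because $d\geq2$. Positive constants $c,C$ never depend on $N$ or $k$.

\subsection{Sampling and Low Frequencies}

The tools in this subsection are standard. The partition and the variational argument follow~\cite{GGHS,CG}, and the smoothing operator is a variant of the one in~\cite{BIKL}. We include proofs because we need the dependence on $k$, as well as a localized lower bound.

\begin{lemma}
\label{lem:cells}
Almost surely, for large $N$ there is a Borel partition $M=U_1\sqcup\dots\sqcup U_N$ such that, uniformly in $i$,
\begin{equation*}
\int_{U_i}p=\frac{1+o(1)}N,\qquad\sup_{x\in U_i}d_M(x,\xi_i)=o(h).
\end{equation*}
\end{lemma}

\begin{proof}
Choose $r=o(h)$ with $Nr^d/\log N\to\infty$. The Voronoi cells of a maximal $r$-separated set have diameter at most $2r$ and volume comparable to $r^d$. By Chernoff's bound and the Borel--Cantelli lemma, each cell contains $1+o(1)$ times its expected number of sample points, uniformly over the cells. Divide each cell into pieces of equal probability, one for each of its sample points.
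\end{proof}

We work on this almost sure event. Let $\Xi$ be a continuous compactly supported function on $TM$, or the indicator of $\{|z|<\theta\}$. Comparing sums with integrals gives, uniformly in $x$,
\begin{equation}
\label{eq:riemann}
\frac1n\sum_j\Xi\big(x,h^{-1}\exp_x^{-1}\xi_j\big)=p(x)\int_{T_xM}\Xi(x,z)\,dz+o(1).
\end{equation}
In particular, all degrees are $O(n)$. For $0<\theta\leq1$, uniformly over index sets $I$,
\begin{equation}
\label{eq:pairs}
\#\{(i,j):i\in I,\ j\neq i,\ d_M(\xi_i,\xi_j)<\theta h\}=\Big(2\theta^d\,\nu\Big(\bigcup_{i\in I}U_i\Big)+o(1)\Big)E.
\end{equation}
Hence a region $\Omega$ contains both endpoints of $(\nu(\Omega)+o(1))E$ edges, and exactly one endpoint of $o(E)$ edges.

For $u=(u_i)$ with $u_i\in\cL^k_{\xi_i}$, define a section $\bar u$ by $\bar u(x)=P_{x,\xi_i}u_i$ on $U_i$. By \eqref{eq:riemann}, $q_i\sim m_0np(\xi_i)$ and $D_i\sim(m_0np(\xi_i))^{1-2\alpha}$. We normalize the inner product by
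\begin{equation*}
\|u\|_N^2:=\frac{\sum_iD_i|u_i|^2}{N(m_0n)^{1-2\alpha}}=(1+o(1))\int_M|\bar u|^2\rho.
\end{equation*}
The quadratic form of $L_k$ is then
\begin{equation}
\label{eq:energy}
\cE_k(u)=\sum_{i,j}a_{ij}|u_j-P_{ji}u_i|^2,\qquad a_{ij}=a_{ji}=(1+o(1))\frac{w_{ij}\,p(\xi_i)^{-2\alpha}}{m_2h^2Nn},
\end{equation}
with $a_{ij}$ independent of $k$. For an open set $G$, let $\cE^G_k$ be the part of this sum in which $\xi_i,\xi_j\in G$.

\begin{lemma}
\label{lem:smooth}
For large $N$, every $k$ and every $u$, there is a smooth section $\tilde u$ of $\cL^k$ with
\begin{equation*}
h^{-2}\|\tilde u-\bar u\|_{L^2}^2+\|\nabla\tilde u\|_{L^2}^2\leq C\big(\cE_k(u)+k^2h^2\|u\|_N^2\big).
\end{equation*}
\end{lemma}

\begin{proof}
Normalizing bump functions and using \eqref{eq:riemann}, we obtain a smooth partition of unity $\chi_i$ with $\chi_i$ supported in $B(\xi_i,h/4)$, $0\leq\chi_i\leq C/n$ and $|d\chi_i|\leq C/(nh)$. Put $\tilde u(x)=\sum_i\chi_i(x)P_{x,\xi_i}u_i$. Then
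\begin{align*}
\tilde u-\bar u&=\sum_i\chi_i\,(P_{\cdot,\xi_i}u_i-\bar u),\\
\nabla\tilde u&=\sum_id\chi_i\otimes(P_{\cdot,\xi_i}u_i-\bar u)+\sum_i\chi_i\nabla(P_{\cdot,\xi_i}u_i).
\end{align*}
For $x\in U_j$, only the $O(n)$ indices with $d_M(\xi_i,\xi_j)\leq h/2$ contribute. The curvature of $\cL^k$ is $O(|k|)$, so for these indices
\begin{equation*}
|P_{x,\xi_i}u_i-\bar u(x)|\leq|u_j-P_{ji}u_i|+C|k|h^2|u_i|,\qquad|\nabla(P_{\cdot,\xi_i}u_i)|\leq C|k|h|u_i|.
\end{equation*}
Moreover, $w_{ij}\geq c$ for these indices when $i\neq j$. Apply the Cauchy--Schwarz inequality, integrate over $U_j$, and sum over $j$.
\end{proof}

\begin{lemma}
\label{lem:fixed}
Fix $k$.
\begin{enumerate}[(a)]
\item If $u_i=\psi(\xi_i)$ for a smooth section $\psi$, then $\|u\|_N^2\to\int|\psi|^2\rho$ and $\cE_k(u)\to\int|\nabla\psi|^2\rho$.
\item Suppose that $\|u\|_N$ and $\cE_k(u)$ are bounded along a sequence of values of $N$. Then, along a subsequence, $\bar u\to\psi$ in $L^2$ for some $\psi\in H^1$, and
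\begin{equation*}
\int_G|\nabla\psi|^2\rho\leq\liminf\cE_k^G(u)\qquad\text{for every open }G\subset M.
\end{equation*}
\item $\lambda_j(L_k)\to\lambda_j(A_k)$ for every $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from Taylor's formula, \eqref{eq:riemann} and \eqref{eq:energy}. The compactness in (b) follows from Lemma~\ref{lem:smooth} and Rellich's theorem.

For the inequality in (b), let $z\in T_xM$ with $|z|<1$, put $y=\exp_x(hz)$, and define
\begin{equation*}
\partial_h(x,z)=h^{-1}\big(P_{x,y}\bar u(y)-\bar u(x)\big).
\end{equation*}
If $x\in U_i$ and $y\in U_j$, then $|\partial_h(x,z)|\leq h^{-1}|u_j-P_{ji}u_i|+C|k|h|u_j|$. If also $i\neq j$ and $|z|<\theta<1$, then $w_{ij}=(1+o(1))K_1(|z|^2)$. So, for open $G'\Subset G$,
\begin{equation*}
\liminf\cE_k^G(u)\geq\liminf\frac1{m_2}\int_{G'}\int_{|z|<\theta}K_1(|z|^2)\,|\partial_h(x,z)|^2\rho(x)\,dz\,d\vol(x).
\end{equation*}
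Now $\partial_h$ is a difference quotient along the geodesic flow, which preserves the measure $dz\,d\vol$. Moving the difference quotient onto a test section shows that $\partial_h\to\nabla_z\psi$ as distributions. By weak lower semicontinuity, we may replace $\partial_h$ by $\nabla_z\psi$ in the lower bound. Let $\theta\uparrow1$ and $G'\uparrow G$.

For (c), apply the min-max principle twice. Part (a), applied to the span of the first $j+1$ eigensections of $A_k$, gives the upper bound. Part (b), applied to the first $j+1$ eigenvectors of $L_k$ and their linear combinations, gives the lower bound, since the limits of these eigenvectors are orthonormal.
\end{proof}

Now let $k$ vary arbitrarily with $N$. Suppose that $\|u\|_N=1$ and $\limsup\cE_k(u)\leq\lambda<\infty$. Since $\cE_0(|u|)\leq\cE_k(u)$, Lemma~\ref{lem:fixed}(b) gives a subsequence along which
\begin{equation}
\label{eq:amplitude}
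|\bar u|\to f\text{ in }L^2,\qquad f\in H^1(M),\qquad\int f^2\rho=1,\qquad\cR(f)\leq\lambda.
\end{equation}
We call $f$ a \emph{limiting amplitude}.

\begin{lemma}
\label{lem:low}
If $|k|\to\infty$ and $|k|\leq h^{-3/2}$ along a sequence of values of $N$, then $\lambda_0(L_k)\to\infty$ along it.
\end{lemma}

\begin{proof}
Otherwise the normalized ground states $u$ have bounded energy along a subsequence, with a limiting amplitude $f$. By Lemma~\ref{lem:smooth}, $\|\tilde u-\bar u\|^2_{L^2}\leq C(h^2+k^2h^4)\to0$. By the same lemma and \eqref{eq:landau},
\begin{equation*}
\int|F|^2|\tilde u|^2\leq C\big(|k|^{-1}+|k|h^2\big)\to0.
\end{equation*}
Hence $|F|f=0$ almost everywhere, which is impossible.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sync}}

Fix $s,t>0$ and $0<\eta<s$. For the upper bound we show that, almost surely,
\begin{equation}
\label{eq:goal}
Z(s,t)\leq e^{(t-s+2\eta)\ell}\qquad\text{for large }N.
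\end{equation}
Taking rational parameters and using the monotonicity of $Z$ then gives the upper bound for all $s,t$ simultaneously. Constants in this subsection may depend on $\eta$.

\subsubsection{Reduction to Blocks}

Since $F\neq0$ almost everywhere, we can find finitely many disjoint closed coordinate cubes that cover $M$ up to $\nu$-measure $\eta/8$ and have two further properties. The bundle $\cL$ has a unit frame $v$ near each cube. After reordering the coordinates, $F(\partial_1,\partial_2)$ does not vanish on the cube.

Subdivide each cube into congruent subcubes, called \emph{blocks}, with side between $Bh$ and $2Bh$. The points within distance $2h$ of the boundary of a block have measure $O(1/B)$. By \eqref{eq:pairs}, we can fix $B$ so large that, for large $N$, all but at most $\eta E$ edges have both endpoints in one block. There are $O(N/n)$ blocks, and for large $N$ each contains at most $Cn$ sample points.

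Near a cube, write $\nabla v=2\pi\ii\,a\otimes v$, so that $F=2\pi\,da$. Let $\phi(x,y)$ be the integral of $a$ along the shortest geodesic from $x$ to $y$. This function is smooth near the diagonal and antisymmetric, and $P_{y,x}v(x)=\ee(-\phi(x,y))v(y)$. In coordinates,
\begin{equation*}
\phi(x,y)=\sum_ra_r\Big(\frac{x+y}2\Big)(y^r-x^r)+O(|x-y|^3).
\end{equation*}
Hence $\partial_{x^1}\partial_{y^2}\phi=\frac12da(\partial_1,\partial_2)$ on the diagonal. For large $N$ and $x,y$ in the same block, we therefore have
\begin{equation}
\label{eq:twist}
|\partial_{x^1}\partial_{y^2}\phi(x,y)|\geq c,
\end{equation}
and all derivatives of $\phi$ of order at most three are bounded by $C$.

Let $X(k)$ be the maximum, over $b\in(\mathbb{R}/\mathbb{Z})^N$, of the number of pairs $i<j$ that lie in a common block and satisfy
\begin{equation}
\label{eq:satisfied}
\tn{k\phi(\xi_i,\xi_j)-b_i+b_j}\leq\sigma.
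\end{equation}
These pairs need not be edges. Writing $z_i=\ee(b_i)v(\xi_i)^{\otimes k}$, we see that
\begin{equation}
\label{eq:syncX}
\sync(k)\leq X(k)/E+\eta.
\end{equation}

In the next two lemmas we condition on which block, if any, contains each sample point. We consider only assignments with at most $Cn$ points per block, and all bounds are uniform over these assignments. The points remain independent. A point assigned to a block $Q$ has a density $p_Q$ in coordinates, and $p_Q+|\nabla p_Q|\leq Ch^{-d}$ on $Q$.

\subsubsection{Intermediate Frequencies}

Here we eliminate $b$ by counting $4$-cycles, as in the theory of quasi-random graphs~\cite{CGW}.

\begin{lemma}
\label{lem:middle}
With conditional probability at least $1-\exp(-ch^{2/5}N)$,
\begin{equation*}
X(k)\leq C\big(h^{1/5}+n^{-1}\big)^{1/4}E\qquad\text{for all }h^{-3/2}\leq k\leq e^{hN}.
\end{equation*}
\end{lemma}

\begin{proof}
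For points $x,x',y,y'$ in a block $Q$, put
\begin{equation*}
\Theta=\phi(x,y)-\phi(x,y')-\phi(x',y)+\phi(x',y').
\end{equation*}
We claim that, for independent points with density $p_Q$ and any $k\geq h^{-3/2}$,
\begin{equation}
\label{eq:fourcycle}
\mathbb{P}\{\tn{k\Theta}\leq4\sigma\}\leq Ch^{1/5}.
\end{equation}
Since $p_Q\leq Ch^{-d}$, we may assume that the points are uniform. Let $x_0$ be $x$ with its first coordinate replaced by the least value of that coordinate on $Q$. Set
\begin{equation*}
g=\partial_{x^1}\phi(x_0,y)-\partial_{x^1}\phi(x_0,y').
\end{equation*}
Then $g$ does not depend on $x^1$, and $\partial_{x^1}\Theta=g+O(h^2)$. By \eqref{eq:twist}, $|\partial_{y^2}g|\geq c$, so $\mathbb{P}\{|g|\leq h^{6/5}\}\leq Ch^{1/5}$.

If $|g|>h^{6/5}$, then $k\Theta$ is monotone in $x^1$, with derivative comparable to $k|g|$ in absolute value. As $x^1$ varies, $k\Theta$ comes within $4\sigma$ of at most $Ck|g|h+2$ integers. Each of them accounts for an interval of length at most $C\sigma/(k|g|)$. Given all the other coordinates, the probability is thus at most
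\begin{equation*}
C\sigma\Big(1+\frac1{k|g|h}\Big)\leq C\sigma h^{-7/10}\leq Ch^{1/5}.
\end{equation*}
This proves \eqref{eq:fourcycle}.

Let $Y_Q$ count the ordered quadruples of distinct sample points in $Q$ with $\tn{k\Theta}\leq4\sigma$, and let $Y=\sum_QY_Q$. Then $\mathbb{E}Y\leq Ch^{1/5}Nn^3$. Moving one point within its block changes $Y$ by at most $Cn^3$. McDiarmid's bounded-differences inequality gives
\begin{equation*}
\mathbb{P}\{Y>\mathbb{E}Y+h^{1/5}Nn^3\}\leq\exp(-ch^{2/5}N).
\end{equation*}
Since $h=o(h^{2/5})$, a union bound shows that, with the stated probability, $Y\leq Ch^{1/5}Nn^3$ for all $k$ in the range.

Fix such a $k$ and any $b$. Let $X_Q$ be the number of pairs in $Q$ that satisfy \eqref{eq:satisfied}. By two applications of the Cauchy--Schwarz inequality, the graph formed by these pairs has at least $cX_Q^4/n^4$ closed walks of length four. At most $Cn^3$ of them repeat a vertex. The others are counted by $Y_Q$, because the $b_i$ cancel around a cycle. Therefore
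\begin{equation*}
\sum_Q\Big(\frac{X_Q}{n^2}\Big)^4\leq C\sum_Q\Big(\frac{Y_Q}{n^4}+\frac1n\Big)\leq C\frac Nn\Big(h^{1/5}+\frac1n\Big).
\end{equation*}
H\"older's inequality over the $O(N/n)$ blocks completes the proof.
\end{proof}

\subsubsection{High Frequencies}

It is essential in the next lemma that the exceptional event does not depend on $k$.

\begin{lemma}
\label{lem:high}
For large $N$ there is an event $\mathcal{G}$, of conditional probability at least $1-e^{-hN/10}$, with the following property. For every fixed $s'>0$, uniformly in $k\geq e^{hN}$,
\begin{equation*}
\mathbb{P}\big(\mathcal{G}\cap\{X(k)\geq s'E\}\big)\leq e^{-(s'-o(1))\ell}.
\end{equation*}
\end{lemma}

\begin{proof}
Put $J=\lfloor1/(6\sigma)\rfloor$ and $\zeta=e^{-hN/4}$.

\emph{Step 1: the event $\mathcal{G}$.} Let $j$ be assigned to a block $Q$, and let $I_j$ be the set of indices $i<j$ assigned to $Q$. For $m\in\mathbb{Z}^{I_j}$ with $0<|m|_\infty<J$, define
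\begin{equation*}
\Phi_m(y)=\sum_{i\in I_j}m_i\phi(\xi_i,y),\qquad\Psi_m=\partial_{y^2}\Phi_m,\qquad
\Gamma_{j,m}=\int_Q\frac{\zeta^2}{\zeta^2+\Psi_m^2}\,p_Q\,dy.
\end{equation*}
By \eqref{eq:scales}, the number of pairs $(j,m)$ is at most $N(2J)^{Cn}=e^{o(hN)}$.

Choose $i$ with $m_i\neq0$. For fixed $y$, \eqref{eq:twist} shows that $\Psi_m(y)$ is a monotone function of the first coordinate of $\xi_i$, with derivative at least $c$ in absolute value. Integrating in that coordinate first, we get
\begin{equation*}
\mathbb{E}\,\Gamma_{j,m}\leq\frac Ch\int_{\mathbb{R}}\frac{\zeta^2}{\zeta^2+r^2}\,dr\leq\frac{C\zeta}h.
\end{equation*}
Let $\mathcal{G}_j$ be the event that $\Gamma_{j,m}\leq\zeta^{1/2}$ for all $m$. It depends only on the points $\xi_i$ with $i<j$. Let $\mathcal{G}=\bigcap_j\mathcal{G}_j$. By Markov's inequality, $\mathbb{P}(\mathcal{G}^c)\leq e^{o(hN)}\zeta^{1/2}\leq e^{-hN/10}$.

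\emph{Step 2: oscillatory integrals.} We use the identity
\begin{equation*}
\ee(k\Phi_m)=\frac{\zeta^2}{\zeta^2+\Psi_m^2}\,\ee(k\Phi_m)+\frac1{2\pi\ii k}\,\frac{\Psi_m}{\zeta^2+\Psi_m^2}\,\partial_{y^2}\ee(k\Phi_m).
\end{equation*}
The function $r\mapsto r/(\zeta^2+r^2)$ is bounded by $\zeta^{-1}$, and its derivative is bounded by $\zeta^{-2}$. Also $|\partial_{y^2}\Psi_m|\leq CnJ$. Integrate the second term by parts in $y^2$, keeping the boundary terms. On $\mathcal{G}_j$, for every $k\geq e^{hN}=\zeta^{-4}$, this gives
\begin{equation}
\label{eq:oscillatory}
\Big|\int_Q\ee(k\Phi_m)\,p_Q\,dy\Big|\leq\zeta^{1/2}+\frac Ck\Big(\frac1{h\zeta}+\frac{nJ}{\zeta^2}\Big)\leq2\zeta^{1/2}.
\end{equation}

\emph{Step 3: one vertex.} The rescaled Fej\'er kernel
\begin{equation*}
T(r)=\frac{\pi^2}4\Big(\frac{\sin\pi Jr}{J\sin\pi r}\Big)^2
\end{equation*}
is a nonnegative trigonometric polynomial of degree less than $J$. It is at least $1$ when $\tn r\leq1/(2J)$, and hence when $\tn r\leq3\sigma$. Its Fourier coefficients lie between $0$ and $\hat T(0)=\pi^2/(4J)\leq C\sigma$.

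Let $I\subset I_j$, and let $\gamma_i$ be arbitrary real numbers. Expand $\prod_{i\in I}T(k\phi(\xi_i,y)-\gamma_i)$ in Fourier modes, and apply \eqref{eq:oscillatory} to each nonzero mode. On $\mathcal{G}_j$ we obtain
\begin{equation}
\label{eq:onevertex}
\begin{aligned}
&\mathbb{P}\big\{\tn{k\phi(\xi_i,\xi_j)-\gamma_i}\leq3\sigma\text{ for all }i\in I\ \big|\ \xi_1,\dots,\xi_{j-1}\big\}\\
&\qquad\leq\hat T(0)^{|I|}\big(1+2\zeta^{1/2}(2J)^{Cn}\big)\leq2(C\sigma)^{|I|}.
\end{aligned}
\end{equation}

\emph{Step 4: all vertices.} Suppose that $X(k)\geq s'E$. Round each coordinate of a maximizing $b$ to a grid of $\lceil1/\sigma\rceil$ equally spaced points. We obtain a grid vector $b$ and a set $\mathcal{H}$ of $\lceil s'E\rceil$ pairs, each within a block, that satisfy \eqref{eq:satisfied} with $3\sigma$ in place of $\sigma$.

For fixed $b$ and $\mathcal{H}$, integrate out $\xi_N,\xi_{N-1},\dots,\xi_1$ in turn, using \eqref{eq:onevertex} and the fact that $\mathcal{G}_j$ depends only on earlier points. The probability that $\mathcal{G}$ and all these inequalities hold is at most $2^N(C\sigma)^{s'E}$. There are at most $CE$ pairs within blocks, so there are at most $2^{CE}$ choices of $\mathcal{H}$. Thus, by \eqref{eq:scales},
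\begin{equation*}
\mathbb{P}\big(\mathcal{G}\cap\{X(k)\geq s'E\}\big)\leq2^{CE}\lceil1/\sigma\rceil^N2^N(C\sigma)^{s'E}=e^{-(s'-o(1))\ell}.\qedhere
\end{equation*}
\end{proof}

\subsubsection{Conclusion}

Choose unit vectors $v_i\in\cL_{\xi_i}$, and write $P_{ji}v_i=\ee(\theta_{ij})v_j$ on each edge. Let $\sigma'=h/\log(1/h)$. We say that $k$ is \emph{flat} on a set of edges if $\tn{k\theta_{ij}}\leq\sigma'$ on each of them. For large $N$, the vectors $v_i^{\otimes k}$ then synchronize these edges.

\begin{lemma}
\label{lem:pigeon}
Let $t>s$, and let $\mathcal{H}$ be a set of at most $(s+o(1))E$ edges. Then at least $e^{(t-s-o(1))\ell}$ integers $k\in[h^{-3/2},e^{t\ell}]$ are flat on $\mathcal{H}$.
\end{lemma}

\begin{proof}
Divide $(\mathbb{R}/\mathbb{Z})^{\mathcal{H}}$ into $\lceil1/\sigma'\rceil^{|\mathcal{H}|}\leq e^{(s+o(1))\ell}$ boxes of side at most $\sigma'$. One box contains $(k\theta_{ij})_{ij\in\mathcal{H}}$ for at least $e^{(t-s-o(1))\ell}$ integers $k\in[0,e^{t\ell}]$. Subtract the least of these integers from each of them. Then discard the $e^{o(\ell)}$ differences that are less than $h^{-3/2}$.
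\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sync}]
By \eqref{eq:syncX}, every $k$ counted by $Z(s,t)$ satisfies $X(k)\geq(s-\eta)E$. On the event of Lemma~\ref{lem:middle}, for large $N$, no such $k$ lies in $[h^{-3/2},e^{hN}]$. Now consider the integers $k\in[e^{hN},e^{t\ell}]$ with $X(k)\geq(s-\eta)E$. By Lemma~\ref{lem:high} and Markov's inequality, their number exceeds $e^{(t-s+2\eta)\ell}$ with conditional probability at most
\begin{equation*}
e^{-hN/10}+e^{-(\eta-o(1))\ell}.
\end{equation*}
All these failure probabilities are summable in $N$, by \eqref{eq:scales}. The Borel--Cantelli lemma gives \eqref{eq:goal}.

If $s<\min\{t,1\}$, the matching lower bound follows from Lemma~\ref{lem:pigeon}, applied to any set of $\lceil sE\rceil$ edges.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:drums} and Theorem~\ref{thm:main}}

Fix a sample sequence for which Lemma~\ref{lem:cells} and Theorem~\ref{thm:sync} hold. The arguments in this subsection are deterministic. By Theorem~\ref{thm:sync}, along any sequence of values of $N$ and any frequencies with $|k|\geq h^{-3/2}$,
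\begin{equation}
\label{eq:budget}
\limsup\sync(k)\leq\limsup\ell^{-1}\log|k|.
\end{equation}

We say that $k$ is \emph{flat on a region} $\Omega$ if it is flat on all edges with both endpoints in $\Omega$. In that case, writing $u_i=g_iv_i^{\otimes k}$ with $g_i\in\mathbb{C}$, the triangle inequality gives
\begin{equation}
\label{eq:gauge}
\big|\cE_k^\Omega(u)^{1/2}-\cE_0^\Omega(g)^{1/2}\big|\leq C\frac{\sigma'}h\|u\|_N=o(1)\|u\|_N.
\end{equation}
Take $g$ from a fixed finite-dimensional subspace of $C_c^\infty(\Omega)$, and use Lemma~\ref{lem:fixed}(a) and the min-max principle. For each $j$ this yields
\begin{equation}
\label{eq:upper}
\lambda_j(L_k)\leq\lambda_j(A_\Omega)+o(1),\quad\text{uniformly over all $k$ that are flat on $\Omega$.}
\end{equation}
The next lemma goes in the opposite direction. A vector of bounded energy synchronizes almost all edges in the set where its amplitude is positive.

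\begin{lemma}
\label{lem:support}
Along a sequence as in \eqref{eq:amplitude}, we have $\liminf\sync(k)\geq\nu\{f>0\}$. If in addition each $k$ is flat on a fixed region $\Omega$, then
\begin{equation*}
\liminf\sync(k)\geq\nu\big(\Omega\cup\{f>0\}\big).
\end{equation*}
\end{lemma}

\begin{proof}
We prove both statements together, taking $\Omega=\emptyset$ for the first. Put $z_i=v_i^{\otimes k}$ if $\xi_i\in\Omega$. Otherwise put $z_i=u_i/|u_i|$, with an arbitrary choice if $u_i=0$. Fix $r>0$ and $\theta<1$, and let $I=\{i:\xi_i\in\Omega\text{ or }|u_i|>r\}$. Since $|\bar u|\to f$ in measure,
\begin{equation*}
\liminf\nu\Big(\bigcup_{i\in I}U_i\Big)\geq\nu\big(\Omega\cup\{f>r\}\big).
\end{equation*}

Consider the pairs counted in \eqref{eq:pairs}. Those with both endpoints in $\Omega$ are synchronized. Those with exactly one endpoint in $\Omega$ number $o(E)$. For the remaining pairs $|u_i|>r$, so
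\begin{equation*}
|z_j-P_{ji}z_i|\leq\frac2r\,|u_j-P_{ji}u_i|.
\end{equation*}
Each of these that is not synchronized contributes at least $c_\theta r^2\sigma^2/(h^2E)$ to $\cE_k(u)$, for some $c_\theta>0$. As $\sigma/h\to\infty$, there are only $o(E)$ such pairs. Each edge is counted at most twice in \eqref{eq:pairs}. Hence $\liminf\sync(k)\geq\theta^d\nu(\Omega\cup\{f>r\})$. Let $\theta\uparrow1$ and $r\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:drums}]
Let $k=k_N$ be the least integer $k\geq h^{-3/2}$ that is flat on $\Omega$. By Lemma~\ref{lem:pigeon}, $\limsup\ell^{-1}\log k\leq\nu(\Omega)$. By flatness, $\liminf\sync(k)\geq\nu(\Omega)$. Applying \eqref{eq:budget} along subsequences, we conclude that both $\ell^{-1}\log k$ and $\sync(k)$ tend to $\nu(\Omega)$. The upper bound on the eigenvalues is \eqref{eq:upper}.

For the lower bound, let $u_i=g_iv_i^{\otimes k}$ be normalized vectors of bounded energy along some subsequence, with limiting amplitude $f$. Lemma~\ref{lem:support} gives $\nu(\Omega\cup\{f>0\})\leq\nu(\Omega)$. Hence $f=0$ almost everywhere outside $\Omega$, and so $f$ has zero trace on $\partial\Omega$.

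For $\chi\in C_c^\infty(\Omega)$ and large $N$,
\begin{equation*}
\cE_0(\chi g)\leq C_\chi\big(\cE_0^\Omega(g)+\|g\|_N^2\big),
\end{equation*}
and the right side is bounded by \eqref{eq:gauge}. Apply Lemma~\ref{lem:fixed}(b) to $\chi g$, with $G$ an open set on which $\chi=1$, and let $G$ exhaust $\Omega$. Along a diagonal subsequence, $\bar g\to g_\infty$ in $L^2_{\mathrm{loc}}(\Omega)$, and \eqref{eq:gauge} gives
\begin{equation*}
\int_\Omega|\nabla g_\infty|^2\rho\leq\liminf\cE_k(u).
\end{equation*}
Extend $g_\infty$ by zero. Since $|\bar g|\to f$ in $L^2(M)$ and $f$ vanishes outside $\Omega$, we have $\bar g\to g_\infty$ in $L^2(M)$. Since $|g_\infty|=f$ has zero trace, $g_\infty\in H_0^1(\Omega)$.

Apply this to the first $j+1$ eigenvectors of $L_k$ and their linear combinations. The limits of the eigenvectors are orthonormal in $L^2(\Omega,\rho)$. The min-max principle gives $\lambda_j(A_\Omega)\leq\liminf\lambda_j(L_k)$.
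\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: the effect of blurring.} Since $\kappa$ is an even, compactly supported probability density,
\begin{equation*}
c\min\{k^2\delta,1\}\leq1-|c_k|\leq1-c_k\leq Ck^2\delta.
\end{equation*}
The spectrum of $I-\epsilon L_k/\beta$ lies in $[-1,1]$. By \eqref{eq:blocks}, every eigenvalue of $L^H$ with frequency $k$ is therefore at least $\beta\epsilon^{-1}(1-|c_k|)$. We draw two conclusions.
\begin{enumerate}[(a)]
\item If an eigenvalue of $L^H$ with frequency $k$ lies in a fixed bounded interval, then $k^2\delta=O(\epsilon)$. In particular $|k|\leq\delta^{-1/2}$ for large $N$. Moreover $c_k=1-O(\epsilon)$, so the corresponding eigenvalue of $L_k$ exceeds that of $L^H$ by at most $o(1)$.
\item If $k$ is fixed, or if $|k|\leq e^{t\ell}$ for a fixed $t<\tau$, then $k^2\delta=o(\epsilon)$. Bounded eigenvalues of $L_k$ then differ from the corresponding eigenvalues of $L^H$ by $o(1)$, uniformly.
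\end{enumerate}

\emph{Step 2: there are no ghosts below $\Lambda(\tau)$.} Suppose that, along a subsequence, eigenvalues of $L^H$ with frequencies $|k|\to\infty$ tend to $\lambda<\infty$. By (a) and Lemma~\ref{lem:low}, eventually $h^{-3/2}\leq|k|\leq\delta^{-1/2}$. The eigenvectors have a limiting amplitude $f$ with $\cR(f)\leq\lambda$. By Lemma~\ref{lem:support} and \eqref{eq:budget}, $\nu\{f>0\}\leq\tau$. Hence $\lambda\geq\Lambda(\tau)$.

It follows that, for each $\lambda<\Lambda(\tau)$, there is a $k_0$ such that, for large $N$, every eigenvalue of $L^H$ in $[0,\lambda]$ has frequency $|k|\leq k_0$.

\emph{Step 3: there are many ghosts above $\Lambda(\tau)$.} Let $\lambda>\Lambda(\tau)$, so that $V(\lambda)<\min\{\tau,1\}$. Choose $V(\lambda)<s<t<\tau$ with $s<1$. By \eqref{eq:regions}, there is a region $\Omega$ with $\nu(\Omega)<s$ and $\lambda_0(A_\Omega)<\lambda$. Lemma~\ref{lem:pigeon}, \eqref{eq:upper} and (b) give
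\begin{equation}
\label{eq:many}
\#\{j:\lambda_j(L^H)\leq\lambda\}\geq e^{(t-s-o(1))\ell}.
\end{equation}

\emph{Step 4: proof of (i).} Lemma~\ref{lem:fixed}(c) and (b) give $\limsup\lambda_j(L^H)\leq\lambda_j(A)$, and \eqref{eq:many} gives $\limsup\lambda_j(L^H)\leq\Lambda(\tau)$. Now let $\lambda<\min\{\lambda_j(A),\Lambda(\tau)\}$. By Step 2 and Lemma~\ref{lem:fixed}(c), for large $N$ the operator $L^H$ has no more eigenvalues in $[0,\lambda]$ than $A$ has. This number is at most $j$, so $\lambda_j(L^H)>\lambda$.

\emph{Step 5: proof of (ii).} By Step 2 and Lemma~\ref{lem:fixed}(c), every finite subsequential limit of points of $\spec L^H$ lies in $\Sigma_\tau$, and every point of $\spec A$ is a limit of such points. Let $\lambda>\Lambda(\tau)$ and $\eta>0$. By \eqref{eq:regions}, there is a region $\Omega$ with $\nu(\Omega)<V(\lambda)<\tau$ and $\lambda\leq\lambda_0(A_\Omega)<\lambda+\eta$. By Theorem~\ref{thm:drums} and (b), $\lambda_0(A_\Omega)$ is a limit of eigenvalues of $L^H$. Since $\eta$ is arbitrary, $\dist(\lambda,\spec L^H)\to0$. The same then holds at the endpoint $\Lambda(\tau)$, if it is finite.

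\emph{Step 6: proof of (iii).} If $V(\lambda)<\tau$, the lower bound follows from \eqref{eq:many} by letting $s\downarrow V(\lambda)$ and $t\uparrow\tau$. Otherwise it follows from $\lambda_0(L^H)=0$.

For the upper bound, fix $0<s<V(\lambda)$ and $t>\tau$. We claim that, for large $N$, every frequency that carries an eigenvalue of $L^H$ in $[0,\lambda]$ satisfies $\sync(k)\geq s$. If not, (a) and Lemma~\ref{lem:support} produce a limiting amplitude with $\cR(f)\leq\lambda$ and $\nu\{f>0\}\leq s$. This contradicts $\Lambda(s)>\lambda$. By (a), these frequencies also satisfy $|k|\leq e^{t\ell}$. Each frequency carries $N$ eigenvalues, so
\begin{equation*}
\#\{j:\lambda_j(L^H)\leq\lambda\}\leq N\big(3h^{-3/2}+2Z(s,t)\big)\leq e^{(\max\{t-s,0\}+o(1))\ell}.
\end{equation*}
Let $s\uparrow V(\lambda)$ and $t\downarrow\tau$.
\end{proof}

\begin{remark}
Step 2 also describes the eigenvectors at the edge. If their frequencies tend to infinity and their eigenvalues tend to $\Lambda(\tau)$, then every limiting amplitude is a minimizer in \eqref{eq:profile} with $s=\tau$.
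\end{remark}

\subsection{Proof of Proposition~\ref{prop:finite}}

Let $r=(2\log N/N_F)^{1/2}$. By hypothesis, $r/\sqrt\delta=o(\epsilon)$. The Dvoretzky--Kiefer--Wolfowitz inequality~\cite{Mas} states that the empirical distribution function of $N_F$ independent points differs somewhere from the true one by more than $r$ with probability at most $2e^{-2N_Fr^2}$, which here equals $2N^{-4}$. So almost surely, for large $N$, every fibre has a quantile map $T_i:S_{\xi_i}\to S_{\xi_i}$ that sends the uniform measure to the empirical measure and moves each point by at most $2\pi r$.

The operator $H$ is obtained by normalizing the kernel
\begin{equation*}
W(i,v;j,v')=w_{ij}K_2\big(d^2_{S_{\xi_j}}(P_{ji}v,v')/\delta\big).
\end{equation*}
Apply the same normalizations to $\hat W(i,v;j,v')=W(i,T_iv;j,T_jv')$. The result is the direct sum of the random-walk matrix of the finite graph and a zero operator.

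The function $t\mapsto K_2(t^2/\delta)$ is supported in $[-\sqrt\delta,\sqrt\delta]$. Its Lipschitz constant is $O(\delta^{-1/2})$, and its integral is comparable to $\sqrt\delta$. Hence the row integrals of $W$ are comparable to $n\sqrt\delta$, while those of the symmetric kernel $|W-\hat W|$ are $O(nr)$. The density estimates and the degrees of the two kernels therefore agree up to factors $1+O(r/\sqrt\delta)$. By the Schur test, the two symmetrically normalized operators differ in norm by $O(r/\sqrt\delta)=o(\epsilon)$.

After rescaling by $\beta/\epsilon$, the min-max principle shows that the eigenvalues of $L^H$ and $\hat L^H$ in any bounded range differ by $o(1)$, uniformly in their index. Parts (i) and (ii) of Theorem~\ref{thm:main} follow at once for $\hat L^H$. Part (iii) follows because $V$ is continuous. \qed

\end{document}
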